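# HOW MANY CANCELLATIONS MAKE TRAVELLING EASY? A SHARP THRESHOLD FOR SYMMETRIC MASTER TOURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master tour for the travelling salesman problem (TSP) stays optimal whichever cities are deleted from it. Deĭneko, Rudolf, and Woeginger showed that for symmetric distances the existence of such a tour can be decided in polynomial time [*SIAM J. Discrete Math.*, 11 (1998), pp. 81–93].

We determine how far this tractability extends when the tour only has to stay optimal after the deletion of at most $r$ of the $n$ cities. For symmetric distances and $r\ge\lfloor n/2\rfloor-1$, the problem is still solvable in polynomial time, although the Kalmanson conditions no longer describe it. For every efficiently computable choice of $r=r(n)$ with $1\le r\le\lfloor n/2\rfloor-2$, it is NP-hard, even for metrics with three nonzero distances.

**Key words.** travelling salesman problem, master tour, Kalmanson condition, Robinson matrix, computational complexity

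**AMS subject classifications.** 90C27, 68Q17, 68R10

## 1. Introduction.

An instance of the symmetric *travelling salesman problem* (TSP) consists of $n$ cities and a symmetric distance matrix $C=(c_{ij})$. The goal is a shortest round trip through all cities. A *master tour*, a notion due to Papadimitriou [10], solves all subinstances at once: skipping any set of cities leaves a shortest tour through the remaining ones.

Deĭneko, Rudolf, and Woeginger [4] proved that $\langle1,\dots,n\rangle$ is a master tour exactly when $C$ satisfies the conditions of Kalmanson [9],

$$\max\{c_{ij}+c_{kl},\ c_{jk}+c_{il}\}\le c_{ik}+c_{jl}\qquad\text{for all } i<j<k<l. \tag{1.1}$$

They also showed how to find a numbering that satisfies (1.1), if there is one, in $O(n^2\log n)$ time. Christopher, Farach, and Trick [3] reduced this to $O(n^2)$.

The conditions (1.1) come from the subinstances with four cities, that is, from the days on which almost every customer cancels. It is natural to ask whether the problem stays easy if the tour need not be optimal on such days. We call a tour an *$r$-master tour* if skipping any set of at most $r$ cities leaves a shortest tour through the remaining ones. For $r=0$ such a tour always exists, and for $r\ge n-4$ it is a master tour. We settle all values in between.

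1. If $r\ge\lfloor n/2\rfloor-1$, then one can decide in polynomial time whether a symmetric matrix has an $r$-master tour, and find one if it exists (Theorem 4.5).
2. If $1\le r\le\lfloor n/2\rfloor-2$, then the decision problem is NP-hard. This holds for every function $r=r(n)$ in this range that is computable in time polynomial in $n$, and for metrics with distances in $\{3,4,6\}$ (Theorem 5.2).

Thus, unless P = NP, the polynomial solvability proved in [4] extends down to $r=\lfloor n/2\rfloor-1$ and not one step further. This is the smallest number of deletions with which any two cities of a tour can be made neighbors. Result 1 does not reduce to (1.1): each step from $r=n-4$ down to the threshold admits new matrices (Proposition 2.3). The polynomial in result 1 has a large degree, which we have not tried to reduce.

The closest earlier work concerns explicit lists of subinstances, called scenarios. Van Ee and Sitters [7] showed that the master tour problem is $\Delta_2^p$-complete if the list is part of the input. Van Ee, van Iersel, Janssen, and Sitters [6] approximated the minimum expected tour length when every scenario omits a bounded number of cities. In our problem the family of subinstances is fixed by $n$ and $r$, so all hardness has to come from the distances.

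Our algorithm borrows several ideas. Refining an ordered partition until sum-matrices appear, and verifying only at the end, is the strategy of [4]. Sorting by row differences and resolving ties by Robinson orders is used by Çela, Deineko, and Woeginger [2] to recognize permuted Demidenko matrices. The final test uses the twisted sequences of Aurenhammer [1], which Deĭneko and Woeginger [5] searched by dynamic programming.

*Organization of the paper.* Section 2 fixes notation and gives the separating examples. Section 3 analyzes $r$-master tours for $r\ge\lfloor n/2\rfloor-1$, and section 4 turns this analysis into an algorithm. The matching lower bound is proved in section 5, which can be read directly after section 2. Section 6 lists open questions.

## 2. Definitions and preliminaries.

Let $I$ be the set of cities, $n=|I|$, and $N=\lfloor n/2\rfloor$. All matrices are symmetric with rational entries, possibly negative. Diagonal entries are ignored. Subinstances with at most three cities impose no condition on a tour.

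Fix a tour $\pi$ and a direction on it. By $\ell(a,b)$ we denote the number of steps from $a$ forward to $b$. An *arc* is a set of consecutive cities. Its first and last cities are its *ends*, and the cities immediately before and after it are its *flanks*. An arc is *small* if it has at most $N$ cities. A *half* is an arc with exactly $n-N$ cities.

To *normalize* $C$ means to replace $c_{ij}$ by $c_{ij}+u_i+u_j$ for some numbers $u_i$. This changes all tours through a given set by the same amount, and so it preserves $r$-master tours. Two cities $a,b\notin X$ *agree on* $X$ if $c_{ax}-c_{bx}$ is constant for $x\in X$. The set $X$ is a *module* if all cities outside $X$ agree on it. In the terminology of [4], this says that $C[X,I\setminus X]$ is a sum-matrix. Equivalently, this submatrix can be normalized to zero.

A linear order of $X$ is a *Robinson order* if $c_{xz}\ge\max\{c_{xy},c_{yz}\}$ whenever $x<y<z$.

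**PROPOSITION 2.1** (Préa and Fortin [11]). *A Robinson order of $X$ can be found in $O(|X|^2)$ time if one exists.*

**LEMMA 2.2.** *If $x_1,\dots,x_s$ is a Robinson order of $X$, then $\langle x_1,\dots,x_s\rangle$ is a shortest Hamiltonian path on $X$, and $c_{x_1x_s}$ is the largest distance within $X$.*

*Proof.* Every edge $x_ix_j$ is at least as long as each path edge between $x_i$ and $x_j$. Hence the path is a minimum spanning tree. The second statement is immediate from the definition. □

**PROPOSITION 2.3.** *For $N-1\le r\le n-5$, there is an $n\times n$ matrix with an $r$-master tour but without an $(r+1)$-master tour.*

*Proof.* Let $k=n-r-1\ge4$ and $K=\{1,\dots,k\}$. Give distance $-1$ to all pairs within $K$ except $\{1,k\}$, and distance $0$ to all other pairs.

A set $S$ of at least $n-r$ cities is not contained in $K$. If it has $t\ge1$ cities in $K$, then every tour on $S$ has length at least $-(t-1)$. The tour $\langle1,\dots,n\rangle$ attains this bound unless $S\cap K=\{1,k\}$. In that case, and for $t=0$, all tours have length $0$. Hence it is an $r$-master tour.

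An $(r+1)$-master tour $\pi$ is optimal on $I$, so it traverses $K$ as one path. If this path has ends $1$ and $k$, then $\pi$ induces length $-(k-1)$ on $K$, whereas $-k$ is possible. Otherwise, delete the at most $k-3\le r$ cities of the path between $1$ and $k$. Then $t\ge3$ cities of $K$ remain, and $\pi$ induces length $-(t-2)$, whereas $-(t-1)$ is possible. □

## 3. Combinatorial properties of $r$-master tours.

Throughout this section, $n\ge8$, $r\ge N-1$, and $\pi$ is an $r$-master tour.

**LEMMA 3.1.** *Let $a,b,a',b'$ be distinct cities in this cyclic order. If $\ell(a,b)+\ell(a',b')\le N+1$, then*

$$c_{ab}+c_{a'b'}\le c_{aa'}+c_{bb'}. \tag{3.1}$$

*Without any assumption on $\ell$,*

$$\min\{c_{ab}+c_{a'b'},\ c_{ba'}+c_{b'a}\}\le c_{aa'}+c_{bb'}. \tag{3.2}$$

*Proof.* Delete the at most $N-1$ cities between $a$ and $b$ and between $a'$ and $b'$. The remaining tour is optimal, so reversing its part from $b$ to $a'$ does not shorten it. This is (3.1). The four values of $\ell$ around the quadruple add up to $n$. Hence (3.1) applies to one of the two sums in (3.2). □

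We refer to (3.1) as the inequality for the *gaps* $(a,b)$ and $(a',b')$, and to $\ell(a,b)+\ell(a',b')$ as their *span*.

**LEMMA 3.2.** *Let $\ell(a,b)\le N+1$. Then $c_{ax}-c_{bx}$ is nondecreasing as $x$ runs through the cities strictly between $a$ and $b$. If $X$ is a set of such cities with $c_{ax}=c_{bx}=0$, then $\pi$ induces a Robinson order on $X$.*

*Proof.* For $x$ before $y$, the gaps $(a,x),(y,b)$ give the first statement. For $x,y,z\in X$ in this order, the gaps $(a,x),(y,z)$ give $c_{yz}\le c_{xz}$, and the gaps $(x,y),(z,b)$ give $c_{xy}\le c_{xz}$. □

The next lemma also controls the cities opposite an arc, which Lemma 3.2 does not reach.

**LEMMA 3.3.** *Let $X$ be a small arc whose flanks $a,b$ agree on $X$. Number the positions of $\pi$ so that $X$ occupies $1,\dots,s$, and let $w\notin X$ have position $j$. Then $\varphi_w(x)=c_{wx}-c_{ax}$ is nonincreasing on $X$ if $j\le N+s$, and nondecreasing on $X$ if $j\ge N+2$.*

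*Proof.* Identify cities with positions, and let $a=n$ and $b=s+1$. Normalize so that $c_{ax}=c_{bx}=0$ on $X$; this changes $\varphi_w$ only by a constant. We may assume $w\ne a,b$. Put $v=j-N-1$ and $u=s-v$. For $x<y$ in $X$ we have two inequalities.

- If $y-x\ge v$, the gaps $(a,x),(y,w)$ have span at most $N+1$ and give $\varphi_w(y)\le\varphi_w(x)$.
- If $y-x\ge u$, the gaps $(w,x),(y,b)$ have span at most $n-N\le N+1$ and give $\varphi_w(x)\le\varphi_w(y)$.

This settles the cases $v\le0$ and $v\ge s$.

For $1\le v\le s-1$ we must show that $\varphi_w$ is constant. Both inequalities apply to the pair $1,s$, so $\varphi_w(1)=\varphi_w(s)$. Every $x$ satisfies $x-1\ge v$ or $s-x\ge u$, and therefore $\varphi_w(x)\le\varphi_w(1)$. Every $x$ also satisfies $x-1\ge u$ or $s-x\ge v$, and therefore $\varphi_w(x)\ge\varphi_w(1)$. □

A partition of $\pi$ into at least three small arcs is a *flower* if $C$ can be normalized so that all distances between different arcs are zero. The arcs are its *petals*.

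**LEMMA 3.4.** *Let $\pi$ be partitioned into at least three small arcs such that any two ends of different arcs have distance zero. Then the partition is a flower.*

*Proof.* Let $A$ be one of the arcs, with flank $a$ before it and flank $b$ after it. The function $c_{aw}-c_{bw}$ is monotone on $A$ and vanishes at both ends. Hence it vanishes on $A$. Normalizing only at cities that are not ends, we obtain $c_{aw}=c_{bw}=0$ for all $w\in A$, simultaneously for all arcs.

Let $w\in A$, and let $w'$ lie in another arc $A'$ with flanks $a',b'$. We first show $c_{ww'}\ge0$. This is clear if one of the two cities is a flank of the other's arc. Otherwise consider the gaps $(a,w),(a',w')$ and the gaps $(w,b),(w',b')$. The two spans add up to $|A|+|A'|+2\le n+1$, so one of them is at most $N+1$. Since $c_{aa'}=c_{bb'}=0$, either inequality gives $c_{ww'}\ge0$.

Next let $x$ and $y$ be the first and last city of $A$, and let $z\notin A$ satisfy $c_{zx}=c_{zy}=0$. We claim that $c_{zw}=0$ for all $w\in A$. Assume $w\ne x,y$ and $z\ne a,b$, since otherwise there is nothing to prove. If $\ell(w,z)\le N$, the gaps $(a,x),(w,z)$ give $c_{zw}\le0$. Otherwise $\ell(z,w)\le N$, and the gaps $(z,w),(y,b)$ give the same. This proves the claim.

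The claim applies to every end $z$ outside $A$. Since $A$ was arbitrary, every end has distance zero to all cities of the other arcs. Consequently the claim applies to every $z\notin A$. □

We now define a family $\mathcal B$ of sets of cities that depends only on $C$. It has members of two types.

**(B1)** For distinct cities $p,q$ and a number $t$, the set $\{p\}\cup\{x\ne p,q\mid c_{px}-c_{qx}<t\}$.

**(B2)** For distinct cities $p,q,p',q'$ and numbers $t,t',t''$, every connected component of the graph on
$$\{x\ne p,q,p',q'\mid c_{px}-c_{qx}=t,\ c_{p'x}-c_{q'x}=t'\}$$
whose edges are the pairs $xy$ with $c_{xy}-c_{px}-c_{py}<t''$.

Only polynomially many choices of the numbers matter, so $\mathcal B$ can be listed in polynomial time. It contains all singletons and is not affected by normalization. A *basic arc* is a member of $\mathcal B$ that is a small arc of $\pi$.

**LEMMA 3.5.** *If $\ell(p,q)\in\{N,n-N\}$, then there are two basic arcs whose union has the complement $\{x\ne p,q\mid c_{px}-c_{qx}=t\}$ for some $t$.*

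*Proof.* By Lemma 3.2, $f(x)=c_{px}-c_{qx}$ is nondecreasing along both routes from $p$ to $q$. Let $t$ be a median of its $n-2$ values. Then $\{p\}\cup\{f<t\}$ and $\{q\}\cup\{f>t\}$ are small arcs of type (B1). □

The following dichotomy is the main structural result. It says that ties among the distances either leave a large part of the tour visible in $\mathcal B$, or force a flower.

**LEMMA 3.6.** *Some half of $\pi$ is covered by at most $41$ basic arcs, or $\pi$ has a flower.*

*Proof.* Assume that no half is covered by $41$ basic arcs.

Let $a_i$ be the city at position $\lfloor in/4\rfloor$ for $i=0,1,2,3$. Positions are taken modulo $n$ and indices modulo $4$. The four numbers $\ell(a_i,a_{i+1})$ equal $\lfloor n/4\rfloor$ or $\lceil n/4\rceil$. Checking the residues of $n$ modulo $4$ shows that any two of them add up to at most $N+1$, and that

$$N\le\lfloor n/4\rfloor+\lceil n/4\rceil\le N+1. \tag{3.3}$$

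Apply Lemma 3.5 to $a_0,a_2$ and to $a_1,a_3$. Let $Z$ be the set of cities outside the resulting four basic arcs, and let $Z_i$ be its part between $a_i$ and $a_{i+1}$. By monotonicity, $Z_i$ is an arc or empty. Every arc of $N$ cities meets $Z$, since otherwise the four basic arcs and a singleton would cover a half. In particular, no two consecutive sets $Z_i$ are empty.

*Step 1: All four cities $a_i$ agree on $Z$.* For $z,z'\in Z$ put $\Delta_i=c_{a_iz}-c_{a_iz'}$. By construction, $\Delta_0=\Delta_2$ and $\Delta_1=\Delta_3$. Call $z$ and $z'$ *linked* if all four values are equal. This is an equivalence relation. It holds in the following two situations, and likewise after any cyclic shift of the indices.

(a) $z\in Z_0$ and $z'\in Z_2$. The gaps $(z,a_1),(a_2,z')$ give $\Delta_1\le\Delta_2$, and the gaps $(z',a_3),(a_0,z)$ give $\Delta_0\le\Delta_3$.

(b) $z\in Z_0$, $z'\in Z_1$, and $\ell(z,z')\ge n/4$. The gaps $(z',a_2),(a_3,z)$ give $\Delta_3\le\Delta_2$, and the gaps $(z',a_3),(a_0,z)$ give $\Delta_0\le\Delta_3$. Both spans are at most $n-\lfloor n/4\rfloor-\lceil n/4\rceil\le N+1$.

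Two opposite sets are nonempty, say $Z_0$ and $Z_2$. By (a), all their cities are linked. If $Z_1$ and $Z_3$ are both nonempty, then their cities are linked as well. In this case choose one city from each $Z_i$. Two consecutive ones are at least $n/4$ steps apart, so (b) joins the two classes.

If only one of $Z_1,Z_3$ is nonempty, let $z$ belong to it. The cities that are at least $n/4$ steps from $z$ in both directions form an arc with $n-2\lceil n/4\rceil+1\ge N$ cities. This arc meets $Z$, necessarily in $Z_0\cup Z_2$, and (b) applies again. Hence all cities of $Z$ are linked.

*Step 2: Cutting $Z$ into pieces.* Normalize so that $c_{a_iz}=0$ for all $i$ and all $z\in Z$. We may still add one constant at the four cities $a_i$ and subtract it on $Z$. We use this to arrange $\max_i c_{a_ia_{i+1}}=0$.

Let $z\in Z_i$ and $j\ne i$. Delete all cities between $a_j$ and $a_{j+1}$, and all cities other than $z$ between $a_i$ and $a_{i+1}$. These are at most $N-2$ cities. Moving $z$ between $a_j$ and $a_{j+1}$ cannot shorten the remaining tour, so $c_{a_ja_{j+1}}\le c_{a_ia_{i+1}}$. Therefore $c_{a_ia_{i+1}}=0$ whenever $Z_i\ne\emptyset$. For distinct $z,z'\in Z$ this yields

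$$c_{zz'}\ge0\quad\text{if } z\in Z_i,\ z'\notin Z_i, \tag{3.4}$$

$$c_{zz'}\le0\quad\text{if } \ell(z,z')\le n/4. \tag{3.5}$$

Indeed, (3.4) is (3.2) for $a_i,z,a_{i+1},z'$. In (3.5), the arc from $z$ to $z'$ lies between $a_i$ and $a_{i+2}$ for some $i$. One of $Z_{i+2},Z_{i+3}$ is nonempty, say $Z_j$. By (3.3), we may use the gaps $(z,z'),(a_j,a_{j+1})$.

By (3.5), no edge of $\pi$ within $Z$ has positive length. Call such an edge a *break* if its length is zero. The breaks cut the arcs $Z_i$ into *pieces*. By Lemma 3.2, each $Z_i$ is in Robinson order. Together with (3.5), this shows that cities in different pieces of the same $Z_i$ have distance zero. By (3.4), the pieces are therefore the components of the graph of negative distances on $Z$. In particular, they are basic arcs of type (B2).

*Step 3: Removing the positive distances.* For each $Z_i$ that contains a break, let $v_iw_i$ be its first break, with $v_i$ before $w_i$. Define $w_i'$ by $\ell(w_i,w_i')=N$. Remove from $Z$ the two basic arcs that Lemma 3.5 gives for each pair $w_i,w_i'$. Also remove the first two pieces of every $Z_i$, as far as they exist. The remaining set $Y$ is the complement of a union of at most $4+8+8=20$ basic arcs.

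We claim that $c_{yz}=0$ whenever $y,z\in Y$ lie in different pieces. By Step 2 we may assume $y\in Z_i$ and $z\notin Z_i$, and by symmetry $\ell(y,z)\le N$. Write $v,w,w'$ for $v_i,w_i,w_i'$. The cities $v,w,y$ lie in this order in three different pieces of $Z_i$, so their mutual distances vanish. Since $w$ and $w'$ agree on $Y$,

$$c_{wz}=c_{w'z}-c_{w'y}. \tag{3.6}$$

We show that $c_{wz}\le0$. As $z\ne w'$, there are three cases.

(i) $\ell(w,z)\le n/4$. Use (3.5).

(ii) $n/4<\ell(w,z)<N$. The gaps $(a_i,y),(z,w')$ have span less than $N$ and give $c_{w'z}\le c_{w'y}$. Use (3.6).

(iii) $\ell(w,z)>N$. Then $\ell(w',z)=\ell(w,y)+\ell(y,z)-N\le\ell(w,y)$. Hence the gaps $(y,a_{i+1}),(w',z)$ have span at most $\ell(w,a_{i+1})$. They give $c_{w'z}\le c_{w'y}$, and (3.6) applies again.

Now the gaps $(v,w),(y,z)$ give $c_{yz}\le c_{wz}\le0$. With (3.4), the claim follows.

*Step 4: The flower.* Every half contains a break with both ends in $Y$. Otherwise, consider a half that contains none. It meets $Y$ in at most $21$ maximal arcs, each of which lies in a single piece. Thus $20+21$ basic arcs would cover it.

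Cut $\pi$ at all breaks with both ends in $Y$. The resulting arcs have at most $n-N-1<n/2$ cities. So they are small, and there are at least three of them. Ends of different arcs belong to $Y$ and to different pieces. By Step 3 and Lemma 3.4, the arcs form a flower. □

## 4. Recognition when half of the cities may cancel.

In this section $r\ge N-1$. Instances with $n<8$ are solved by enumeration.

### 4.1. Outline of the algorithm.

As in [4], the classes of an ordered partition $\langle X_1,\dots,X_m\rangle$ of $I$ are called *stripes*. We regard $X_m$ and $X_1$ as neighbors. The partition is *good* if it has the following properties.

**(G1)** Some $r$-master tour traverses the stripes one after the other in the given order.

**(G2)** Every stripe has at most $N$ cities. If a stripe is not a module, then it and its two neighbors have at most $N+1$ cities altogether.

The algorithm lists polynomially many partitions, one of which is good if an $r$-master tour exists. It tries to complete each of them to a tour, and then tests the tours obtained.

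### 4.2. Finding candidate tours.

**LEMMA 4.1.** *In polynomial time one can compute a list of ordered partitions that contains a good one whenever $C$ has an $r$-master tour.*

*Proof.* Let $\pi$ be an $r$-master tour. We generate partitions for both alternatives of Lemma 3.6.

Suppose that at most $41$ basic arcs cover a half. Take an inclusion-minimal such family $B_1,\dots,B_k$, numbered along the half. Then the nonempty sets among
$$B_1,\quad B_2\setminus B_1,\quad\dots,\quad B_k\setminus(B_1\cup\dots\cup B_{k-1}),\quad I\setminus(B_1\cup\dots\cup B_k)$$
are consecutive small arcs. Splitting off the first city of each as a separate stripe gives a good partition. We generate it by trying all sequences of at most $41$ members of $\mathcal B$ and all choices of at most $42$ first cities.

Suppose next that $\pi$ has a flower, and let $C'$ be the corresponding normalized matrix. Distances within a petal are nonpositive: apply (3.1) to two of its cities and an edge of $\pi$ that joins two other petals. Each petal is in Robinson order by Lemma 3.2. Hence the components of the graph of negative entries of $C'$ are small arcs, and all entries between different components vanish. The components are therefore modules. Rearranging them in $\pi$ does not change the length induced on any subset. So the components form a good partition in any order.

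To find $C'$, try all triples of cities. For a triple $T$ define
$$\rho(z)=\max\{\tfrac12(c_{za}+c_{zb}-c_{ab})\mid a,b\in T\setminus\{z\},\ a\ne b\}.$$
The numbers $c_{xy}-\rho(x)-\rho(y)$ are not affected by normalization. If $T$ meets three different petals, then the function $\rho$ computed from $C'$ is zero. For such a triple, these numbers are the entries of $C'$. □

**LEMMA 4.2.** *From a good partition one can compute an $r$-master tour in polynomial time.*

*Proof.* Let $\pi$ be a tour as in (G1). As long as some stripe is not a module, choose a *largest* such stripe $X$. Let $X^-$ and $X^+$ be the stripes before and after it. We find a nonconstant function on $X$ that is monotone along $\pi$ in a known direction. We then replace $X$ by the level sets of this function in the appropriate order. This preserves (G1) and (G2).

If some $a\in X^-$ and $b\in X^+$ do not agree on $X$, then $c_{ax}-c_{bx}$ is such a function, by (G2) and Lemma 3.2.

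Otherwise all cities of $X^-\cup X^+$ agree on $X$, including the two flanks. Since $X$ is not a module, there is a city $w$ for which the function $\varphi_w$ of Lemma 3.3 is not constant. Up to a constant, it can be computed with any $a\in X^-$. Number the positions so that $X$ occupies $1,\dots,s$. The interval of positions of the stripe $W$ containing $w$ is known from the sizes of the stripes. If all these positions are at most $N+s$, or all are at least $N+2$, then Lemma 3.3 gives the direction of $\varphi_w$.

No other case occurs. For otherwise $W$ contains the positions $N+1$ and $N+s+1$. Then $|W|>|X|$, so $W$ is a module, and the functions $\varphi_{w'}$ with $w'\in W$ differ only by constants. By Lemma 3.3, one of them is nonincreasing and one is nondecreasing. Hence $\varphi_w$ would be constant.

After fewer than $n$ rounds all stripes are modules. Treat them one at a time. For a stripe $X$, normalize $C[X,I\setminus X]$ to zero. By Lemma 3.2, $\pi$ induces a Robinson order on $X$. Compute any Robinson order of $X$ by Proposition 2.1, and substitute it into $\pi$.

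This does not change the length induced on any set $S$. If $S\not\subseteq X$, then the order of $X$ affects only the length of the path through $S\cap X$. If $S\subseteq X$, it also affects the closing edge. By Lemma 2.2, both lengths are the same for all Robinson orders. So the new tour is again an $r$-master tour. After the last stripe, it is completely known. □

On a partition that is not good, we run the same procedure and abandon it if a step cannot be carried out.

### 4.3. Testing a candidate.

It remains to test a given tour against exponentially many subinstances. Renumber the cities so that this tour is $\langle1,\dots,n\rangle$.

*Twisted paths* are defined recursively; compare [1, 5]. A single city is a twisted path. If $P$ and $Q$ are twisted paths and all cities of $P$ are smaller than all cities of $Q$, then joining an end of $P$ to an end of $Q$ gives a twisted path.

**LEMMA 4.3.** *If $\langle1,\dots,n\rangle$ satisfies (3.2), then every set $S$ of at least four cities has a shortest tour that arises by closing a twisted path.*

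*Proof.* Draw the cities in their order on a circle, with straight edges. Two crossing edges can be *uncrossed* in two ways, by replacing them with a pair of opposite sides of their quadrangle. Both ways strictly decrease the Euclidean length. By (3.2), one of them does not increase the length under $C$.

Among the shortest tours on $S$, choose $\tau$ with minimum Euclidean length. We first prove the following.

$(*)$ *Deleting two crossing edges from $\tau$ leaves two paths whose city sets are arcs of the cyclically ordered set $S$.*

One way of uncrossing the edges gives a tour. By the choice of $\tau$, this tour is longer under $C$. Hence the other way does not increase the length. It closes each of the two paths into a cycle, possibly a doubled edge. If their city sets are not arcs, then an edge of one cycle crosses an edge of the other. Both ways of uncrossing these edges merge the cycles into one tour. One of the two resulting tours contradicts the choice of $\tau$. This proves $(*)$.

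Let $o=\min S$ and let $P$ be the path $\tau-o$. It suffices to show that $P$ is twisted. Partition $S\setminus\{o\}$ into as few intervals as possible such that each is the city set of a twisted subpath of $P$. Call these intervals *blocks*. No edge of $P$ joins two neighboring blocks, as they could be merged.

Suppose there are at least two blocks. Choose an inclusion-minimal run $J$ of at least two consecutive blocks whose union is the city set of a subpath $P_J$. Then $J$ has at least three blocks. Consider the first and the last edge of $P_J$ that join different blocks. One of them, say $e$, does not join the smallest block of $J$ to the largest.

Among the blocks of $J$ not touched by $e$, some lie between the ends of $e$ and some do not. These blocks form a subpath, which must therefore contain an edge $f$ that joins two of them and crosses $e$. By $(*)$, the part of $P_J$ between $e$ and $f$ is an arc of $S$. It avoids $o$, so it is an interval. It consists of at least two blocks of $J$, but not of all. This contradicts the choice of $J$. □

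**LEMMA 4.4.** *For $r\ge N-1$, one can decide in $O(n^{10})$ arithmetic operations whether a given tour is an $r$-master tour.*

*Proof.* Reject the tour if it violates (3.2). Otherwise, define the *excess* of a path as its length minus the length of the increasing path through the same cities. Let $F(i,j,u,v,k)$ be the minimum excess of a twisted path with $k$ cities, smallest city $i$, largest city $j$, and ends $u,v$. The value is $\infty$ if there is no such path.

The finite values with $k=1$ are $F(i,i,i,i,1)=0$. For $k\ge2$, the value $F(i,j,u,v,k)$ is the minimum of
$$F(i,j',u,u',k')+F(i',j,v',v,k-k')+c_{u'v'}-c_{j'i'}$$
and of the same expression with $u$ and $v$ exchanged. The minimum is taken over all $j'<i'$, all $u'\ne v'$, and $1\le k'<k$. By Lemma 4.3, the tour is an $r$-master tour if and only if
$$F(i,j,u,v,k)+c_{uv}-c_{ij}\ge0$$
for all finite values with $k\ge\max\{4,n-r\}$. □

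**THEOREM 4.5.** *Given a symmetric $n\times n$ matrix and an integer $r\ge\lfloor n/2\rfloor-1$, one can in polynomial time find an $r$-master tour or conclude that none exists.*

*Proof.* Apply the procedure of Lemma 4.2 to every partition from Lemma 4.1. Test each resulting tour by Lemma 4.4. If an $r$-master tour exists, then one of the partitions is good and produces one. □

## 5. Hardness for fewer cancellations.

We use matrices of the following kind. The cities are partitioned into paths, called *chains*, and the edges of the chains have length $-1$. Certain other pairs are *conflicts* and have distance $2$. Every conflict contains an interior city of some chain. All remaining distances are $0$. A tour is *regular* if it contains all chain edges.

**LEMMA 5.1.** *Suppose that every city is in at most $d$ conflicts and that $n-r\ge2d+4$. Then a tour is an $r$-master tour if and only if it is regular and the two cities of every conflict are at least $r+2$ steps apart in both directions.*

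*Proof.* (If): After at most $r$ deletions, the tour contains all surviving chain edges and no conflict. No tour can be shorter.

(Only if): A regular tour contains no conflict as an edge, since both neighbors of an interior city belong to its chain. Hence the shortest tours on $I$ are exactly the regular ones.

Suppose that a conflict $a,b$ has $\ell(a,b)\le r+1$, and delete the cities between $a$ and $b$. The remaining tour has more than $2d$ edges that are disjoint from $ab$. For one of them, traversed from $a'$ to $b'$, neither $aa'$ nor $bb'$ is a conflict. Then $c_{aa'}+c_{bb'}\le0<c_{ab}+c_{a'b'}$, so the remaining tour is not optimal. □

**THEOREM 5.2.** *There are a polynomial $p$ and an algorithm with the following property. Given a Boolean formula $\Phi$ and integers $n\ge p(|\Phi|)$ and $1\le r\le\lfloor n/2\rfloor-2$, the algorithm constructs in time polynomial in $n$ a metric on $n$ cities, with distances in $\{3,4,6\}$, that has an $r$-master tour if and only if $\Phi$ is satisfiable.*

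*In particular, deciding the existence of an $r(n)$-master tour is NP-hard for every function $r(n)$ that is computable in time polynomial in $n$ and lies in this range for all large $n$.*

*Proof.* HAMILTONIAN CYCLE is NP-complete, and 3-PARTITION is strongly NP-complete [8]. So we can transform $\Phi$ in polynomial time into the following two instances, each solvable exactly if $\Phi$ is satisfiable.

- A graph $G$ with $\nu\ge3$ vertices, in which a Hamiltonian cycle is sought.
- Positive integers $b_1,\dots,b_{3m}$ and $B$, written in unary, with $B/4<b_i<B/2$ and $\sum b_i=mB$. The $b_i$ are to be split into $m$ groups of sum $B$.

Put $M=mB+m-1$, and choose $p$ so that $n\ge\nu M+8\nu+8$. Let $D=r+2$, so that $3\le D\le N$. In both constructions below, a city is in at most $d=2\nu$ conflicts. Since $n-r\ge n/2\ge2d+4$, Lemma 5.1 applies.

*Case 1: $D\le M$.* Distribute the $n$ cities over $\nu$ chains, one for each vertex of $G$ and each with at least $D$ cities. For every ordered pair $u,v$ of distinct nonadjacent vertices, put the second and the second-to-last city of the chain of $u$ in conflict with both ends of the chain of $v$.

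Consider a regular tour. If the chains of two nonadjacent vertices are consecutive, then the cities of some conflict are $2<D$ steps apart. If two chains are not consecutive, then a whole chain separates them in either direction, so their cities are more than $D$ steps apart. Thus an $r$-master tour exists if and only if $G$ is Hamiltonian.

*Case 2: $D>M$.* Create the following chains, which have $n$ cities in total.

- A *frame* $f_{M+1},f_{M+2},\dots,f_n$.
- An *item* with $b_i$ cities for each $i=1,\dots,3m$.
- A single city $s_t$ for each $t\in\{B+1,\,2(B+1),\dots,(m-1)(B+1)\}$.

Put $s_t$ in conflict with $f_{t+D}$ and with $f_{n+t-D}$, which may coincide. Since $1\le t\le M<D\le N$, both are interior cities of the frame.

Orient and number a regular tour so that $f_j$ has position $j$. The other cities occupy the positions $1,\dots,M$. Let $s_t$ have position $x$. If $x>t$, then $\ell(s_t,f_{t+D})<D$. If $x<t$, then $\ell(f_{n+t-D},s_t)<D$. If $x=t$, then each of these two frame cities is $D$ steps from $s_t$ in one direction and $n-D\ge D$ steps in the other.

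Hence a regular tour is an $r$-master tour exactly if every $s_t$ has position $t$. These positions leave $m$ intervals of $B$ free positions each, and every item must lie within one interval. So such a tour exists if and only if the 3-PARTITION instance is solvable.

Finally, add $4$ to all distances. This is a normalization, and it turns $-1,0,2$ into $3,4,6$. These values always satisfy the triangle inequality. □

## 6. Discussion.

For symmetric distances, the $r$-master tour problem is trivial for $r=0$, NP-hard for $1\le r\le\lfloor n/2\rfloor-2$, and polynomially solvable for all larger $r$. In the last range, Theorem 4.5 also solves the TSP on every instance that has such a tour. By Proposition 2.3, for $r\le n-5$ this class properly contains the permuted Kalmanson matrices. Three questions seem worth pursuing.

(1) The enumeration in Lemma 4.1 gives a polynomial whose degree is in the hundreds. Is there an algorithm whose running time is close to the $O(n^2)$ bound known for master tours?

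(2) Below the threshold we have proved NP-hardness, but not membership in NP. What is the exact complexity class of the problem there, for example for $r=1$?

(3) The metrics in Theorem 5.2 do not come from points in the plane. Does the threshold move if the cities are required to be points in the Euclidean plane?
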